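\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=0.9in]{geometry}
\usepackage{xcolor,mdframed,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\KL}{\mathbf{d}_{\rm KL}}
\newcommand{\TV}{\mathbf{d}_{\rm TV}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\newmdenv[linecolor=black!10,backgroundcolor=black!10,skipabove=12pt]{graybox}
\newenvironment{summary}{\begin{graybox}\subsection*{Summary}}{\end{graybox}}

\title{The Computational Cost of Continual Learning Is Guesswork}
\author{Claude}
\date{Autonomous unpublished manuscript}

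\begin{document}
\maketitle

\begin{abstract}
Kumar et al.\ ask for agents that earn the most long-run average reward under a limit on computation per timestep. Their analysis replaces that limit with one on stored information. We study the computational limit itself, in environments whose latent state takes exponentially many values.

The governing quantity is the number $G$ of guesses that an unconstrained Bayesian would need to name the current latent state. Suppose the environment mixes and its filter is stable. We construct an agent that makes $B$ model evaluations per timestep and tracks the Bayesian posterior forever, with average error $\E[G\one(G>B)]/B$. This holds up to polynomial factors, in the error and in $B$, that involve the number of states only through its logarithm. For supervised learning with an unstructured model class, we prove a matching lower bound on the regret of every agent, even one with unlimited memory.

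It follows that a slowly drifting target from any well-separated class can be learned continually with polynomial computation, however hard the class is to learn from scratch. For one family of environments, we locate the exact drift rate at which the required computation jumps from polynomial to exponential. Below that rate, regret follows a power law in computation. Attaining this law requires an exponentially large replay buffer, and periodic retraining needs exponentially more computation.
\end{abstract}

\section{Introduction}

An agent that learns for a lifetime must keep pace with its environment. Imagine one that predicts the behavior of a machine with $n$ hidden switches, which are occasionally changed. Working out the switches from raw data may take $2^n$ trials, while noticing that one switch has moved takes about $n$. This suggests that staying current is far cheaper than starting over. But sooner or later, many switches will move during a run of uninformative data, and the agent will lose track. Its long-run performance depends on how often this happens and what recovery costs.

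\citet{kumar} give an objective under which such questions can be posed: maximize average reward subject to a per-timestep computational constraint. They suggest that periodic retraining wastes computation, and they call for agents that profit from all the computation they have ever done. Their theory, and that of \citet{wen}, constrains the information in the agent state as a stand-in for computation. It leaves open the question that the objective raises: \emph{how much reward does a given amount of computation buy?}

We answer this question, up to polynomial factors, when computation is measured in black-box evaluations of the environment's model. Let $G$ be the rank of the true latent state in the Bayesian posterior. Informally,
\begin{equation}\label{eq:law}
\underbrace{\Reg(B)}_{\text{reward lost with budget }B}\ \approx\ \min\Big\{1,\ \underbrace{\E[G\,\one(G>B)]/B}_{\text{time spent on long searches}}\Big\}.
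\end{equation}
The upper bound (Theorem~\ref{th:upper} and its corollaries) assumes only mixing and filter stability, and it extends to environments that the agent's actions influence. The lower bound (Theorem~\ref{th:lower}) holds for every agent in supervised learning with random features, for general doubly stochastic drift and label noise. So the budget at which continual learning becomes possible is the mean guesswork $\E[G]$. This can be a constant even when the agent must know a very large number of bits.

The closest earlier work is on sequential decoding of tree codes \citep{wozencraft,fano}, from which we take the idea of searching harder when the likelihood falls short. The effort of a sequential decoder has a Pareto tail, and its mean becomes unbounded at the channel's cutoff rate \citep{savage,jacobs,jelinek}. \citet{arikan} explained this through guesswork, a notion studied by \citet{massey}. The threshold and exponent in Section~\ref{se:cutoff} are these classical ones. That theory concerns the effort of a class of decoders on a designed code. Here the dynamics are general, the latent state need not be identifiable, the whole posterior is tracked in real time, and the converse bounds the reward of all agents.

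Time-uniform bounds for particle filters typically assume that transition probabilities are within constant factors of a fixed distribution \citep{delmoral}, which excludes local drift in a large state space. \citet{vanhandel} removes this assumption but obtains no rate. We show that no filter that processes each observation only once can have a guarantee like ours. \citet{marthi} let a filter revisit its past through MCMC, and \citet{golowich} study particle filtering and backtracking over finite horizons.

Within learning theory, \citet{helmbold} obtain efficient tracking from an efficient batch learner, which we do not need. \citet{knoblauch} prove a worst-case hardness result for continual learning, and \citet{ma} give an information--computation tradeoff for drifting halfspaces against low-degree tests. \citet{ghugare} exhibit tasks on which policies benefit from more computation. \citet{demidovich} give matching bounds for drifting regression within a restricted class of optimizers. To our knowledge, \eqref{eq:law} is the first general characterization of average reward in terms of computation.

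Section~\ref{se:setup} sets up the problem. Section~\ref{se:upper} constructs the agent, and Section~\ref{se:lower} proves the converse. Section~\ref{se:cases} applies both to drift, replay, and retraining. Three supporting proofs appear in the appendix.

\section{An Objective with Metered Computation}\label{se:setup}

\subsection{Latent Environments}

The environment has a latent state $\theta_t\in\Theta$, where $|\Theta|=M\ge2$. At time $t$, the agent selects $A_t$ from a finite set. The observation $O_{t+1}$ is drawn from a density $\ell(\cdot|\theta_t,A_t)\le e^\Lambda$ with respect to a fixed probability measure $q$, where $\Lambda\ge1$. Independently, $\theta_{t+1}$ is drawn from a distribution $Q(\cdot|\theta_t,A_t)$ supported on at most $D$ states. The designer knows the model. We write $H_t$ for the history and $p_t=\Prob(\theta_t=\cdot|H_t)$ for the posterior. The average reward $\overline r_\pi$ of an agent $\pi$ is the limit inferior of its expected reward per timestep, and $\overline r_*$ is the best value without constraints.

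Given the data, a path $\omega=(\omega_s,\ldots,\omega_t)$ has \emph{weight}
$$w(\omega)=\prod_{u=s}^{t-1}T_u(\omega_u,\omega_{u+1}),\qquad T_u(\theta,\theta')=\ell(O_{u+1}|\theta,A_u)\,Q(\theta'|\theta,A_u).$$
Let $Z_{s:t}=\sum_\omega w(\omega)$ and $Z_{s:t}(p)=\sum_\omega p(\omega_s)w(\omega)$. The latter is the likelihood of the data when $\theta_s\sim p$. A \emph{bridge} is the distribution proportional to $w$ on paths with two given end states, provided these paths have positive total weight. A \emph{random stretch} is an interval on which actions are independent and uniform.

\begin{assumption}\label{as:tau}
{\bf (timescale)} There are an integer $\tau$ and a distribution $\mu$ such that the following hold on a random stretch $[0,2\tau]$, from every initial state.
\begin{enumerate}
\item[(i)] $\Prob(\theta_\tau=\theta)\ge\mu(\theta)/2$ for all $\theta$.
\item[(ii)] With probability at least $0.99$, the stretch \emph{screens}: the laws of $\omega_\tau$ under any two bridges are within $0.01$ in total variation.
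\end{enumerate}
\end{assumption}

Part (i) is mixing. Part (ii) is a form of filter stability: given the intervening data, states far in the past or future say little about the present. We think of $\tau$, $\Lambda$, $D$, and $\ln M$ as moderate. Throughout, $\poly(\cdot)$ denotes a universal polynomial.

\subsection{Computational Constraints}

A \emph{call} $(u,\theta)$ evaluates the model at one state on the data of one past step, returning $T_u(\theta,\cdot)$. An agent with \emph{budget} $B$ makes at most $B$ calls per timestep and cannot save unused calls. Unless stated otherwise, it may store and replay all its data.

Our lower bounds charge for nothing but calls. Our agent uses polynomially many arithmetic operations per call, so charging for these as well would change only the polynomial factors.

\subsection{Guesswork}

List the states in decreasing order of $p_t$, and let $G_t$ be the position of $\theta_t$. Define
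$$\phi(K)=\limsup_{t\to\infty}\ \sup_\pi\ \Prob_\pi(G_t>K).$$
This is the tail of a random variable $G\in\{1,\ldots,M\}$, which we call the \emph{guesswork} of the environment. For $b>0$, let
$$\Psi(b)=\frac{\E[G\,\one(G>b)]}{b}.$$
The function $\Psi$ is nonincreasing, and
\begin{equation}\label{eq:psi}
\frac{\E[G]}{b}-1\le\Psi(b)\le\frac{\E[G]}{b},\qquad \Psi(b)\ge\frac{K\phi(K)}{b}\quad\text{for all }K\ge b.
\end{equation}
By \citet{arikan}, $\E[G_t]$ is within a factor $1+\ln M$ of $\E[(\sum_\theta\sqrt{p_t(\theta)})^2]$. Guesswork thus corresponds to R\'enyi entropy of order $1/2$, which is far more sensitive than Shannon entropy to rare episodes of confusion.

\subsection{Continual Supervised Learning}\label{se:sl}

In the \emph{supervised setting}, the agent sees an iid input $X_t$, issues a distribution $P_t$ over a finite label set, and earns $\ln P_t(Y_{t+1})$. The label is drawn from $f_{\theta_t}(\cdot|X_t)$, and all label probabilities are at least $e^{-\Lambda}$. The drift $Q$ is doubly stochastic and unaffected by the agent, $\theta_0$ is uniform, and every entry of $Q^{\tau_0}$ is at least $1/(2M)$ for some $\tau_0$. When Assumption~\ref{as:tau} is in force, we take $\tau\geq\tau_0$. A call $(u,\theta)$ evaluates $f_\theta(\cdot|X_u)$, and $u=t$ is allowed.

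This is a latent environment with a single action and $O_{t+1}=(X_t,Y_{t+1})$. We take $q$ to be the product of the input distribution and the marginal label distribution $\bar f$. Let $P_t^*$ be the Bayesian prediction, and define
$$\Reg(B)=\inf\{\overline r_*-\overline r_\pi:\ \pi\text{ has budget }B\}.$$
Because the benchmark sees the same data, this regret is due to computation alone.

\begin{summary}
\begin{itemize}
\item The {\bf budget} $B$ limits model evaluations per timestep.
\item The {\bf guesswork} $G$ is the rank of the true latent state in the posterior. It is defined without reference to any algorithm.
\end{itemize}
\end{summary}

\section{Replay and Perpetual Tracking}\label{se:upper}

This section proves the following result.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:tau}, for each $\xi\in(0,1/2)$ there is $L\le\poly(\tau,\Lambda,\ln(M/\xi))$ with the following property. Fix $N\ge0$, and suppose that actions alternate between random stretches of $2L$ steps and $N$ steps chosen freely by the agent. With any budget $B$, the agent can compute at each time $t$ a belief $b_t$ such that
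$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[\TV(b_t,p_t)]\le\kappa\big(\Psi(B/\kappa)+\xi\big),\qquad\kappa=\poly(L,N,D).$$
\end{theorem}

A search that keeps the $K$ most likely states loses the true state at a rate of about $\phi(K)$, and starting over costs about $M$. The agent must therefore repair its errors locally. It can test how well its search explains the data, but passing such a test shows only that the search retains an \emph{exponentially small} share of the posterior. The main step, Lemma~\ref{le:refresh}, turns this weak guarantee into a belief whose accuracy does not depend on earlier errors.

\subsection{Beam Search, Stability, and Typical Weight}

The exact filter iterates $\alpha_{u+1}=\alpha_uT_u$. A \emph{beam} of width $K$ obtains $\beta_{u+1}$ by retaining the $K$ largest entries of $\beta_u$, zeroing the rest, and multiplying by $T_u$. Ties are broken in a fixed order. Each step takes at most $K$ calls. Write $\|\cdot\|$ for the $\ell_1$ norm, and let $\Delta_t=\|\alpha_t-\beta_t\|/\|\alpha_t\|$. After normalization, $\alpha_t$ and $\beta_t$ are within $\Delta_t$ in total variation. A beam that vanishes reports a fixed point mass.

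\begin{lemma}\label{le:beam}
Let $\alpha_s=p_s$, and let $\beta_s$ be any distribution computed from $H_s$ and the agent's random seed. For all $t\ge s$,
$$\E[\Delta_t]\le(t-s+2)\underbrace{\E[\TV(\beta_s,p_s)]}_{\text{initial error}}+\underbrace{\sum_{u=s}^{t-1}\Prob(G_u>K)}_{\text{pruning}}.$$
If instead $\alpha_s$ and $\beta_s$ are both the point mass at $\theta_s$, the bound holds without the first term.
\end{lemma}

\begin{proof}
Condition on $H_s$ and the seed, and let $d=\TV(\beta_s,p_s)$. Let $\E^q$ denote expectation when later observations are iid from $q$. The true law of the data through time $u$ has density $\|\alpha_u\|$ with respect to this one, so $\E[\Delta_t]\le\E^q\|\alpha_t-\beta_t\|$.

Under $\E^q$, multiplication by $T_u$ preserves the expected norm of a nonnegative vector. Since $(\beta_{u+1}-\alpha_{u+1})_+\le(\beta_u-\alpha_u)_+T_u$, we have $\E^q\|(\beta_u-\alpha_u)_+\|\le d$ for all $u$. The mass pruned at time $u$ is at most the mass of $\beta_u$ outside the $K$ most likely states under $p_u$. Its $\E^q$-expectation is therefore at most $\Prob(G_u>K)+d$. Adding these losses to $\|\alpha_s-\beta_s\|=2d$ gives the bound. For the last claim, condition also on $\theta_s$.
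\end{proof}

We call a random stretch of length $2\tau$ a \emph{segment}.

\begin{lemma}\label{le:stable}
If $[s,t]$ contains $m$ consecutive segments, then $\E[\TV(\Prob(\theta_t=\cdot|\theta_s,H_t),p_t)]\le50^{-m}$.
\end{lemma}

\begin{proof}
Given $H_t$, the latent path is a Markov chain. Its transition from the start of a segment to the midpoint has rows that are mixtures of midpoint laws of bridges. If the segment screens, this transition contracts total variation by a factor $0.01$. So the distance is at most $0.01^{j}$, where $j$ segments screen. Each segment contributes a factor whose mean, given the past, is at most $0.02$.
\end{proof}

The next lemma tells the agent what likelihood to expect. It is proved in Appendix~\ref{ap:typical} and uses only Assumption~\ref{as:tau}(i).

\begin{lemma}\label{le:typical}
Under uniform actions, the limit $h=\lim_T\frac1T\E[\ln Z_{0:T}(p_0)]$ exists. For each $\delta\in(0,1)$, there is an integer $\lambda\le\poly(\tau,\Lambda,\ln M,1/\delta)$ such that, on any random stretch whose length $L$ is a multiple of $\lambda$ and whose initial state has law $p$,
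$$\Prob\big(e^{(h-\delta)L}\le Z(p)\le Z\le e^{(h+\delta)L}\big)\ge1-3e^{-L/\lambda^2}.$$
\end{lemma}

The number $h\in[0,\Lambda]$ is a constant of the environment, which the designer supplies to the agent.

\subsection{Checkpoints}

Set $\delta=1/(16\tau)$ and $\zeta=\xi/M$. Let $L=2\tau m$ be the smallest multiple of $2\tau\lambda$ for which $3e^{-L/\lambda^2}\le\zeta$ and $3\cdot2^{-m}\le\zeta$. An \emph{epoch} consists of $2L$ random steps followed by $N$ free steps, and has length $T_0=2L+N\ge4$. After some finite time,
$$\Prob(G_t>K)\le\epsilon_K:=\phi(K)+\zeta$$
for all $K$ and all agents. The estimates below concern epochs after this time, which suffices for long-run averages.

Consider an epoch that starts at time $c$. A set $\Omega$ of paths on $[c,c+L]$ \emph{passes} if it contains all paths or if
$$w(\Omega)\ge\tfrac13e^{(h-\delta)L}.$$
A \emph{checkpoint} is a path sampled in proportion to $w$ from a passing set, using fresh randomness. The set may depend in any way on $H_{c+L}$ and on earlier checkpoints.

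To \emph{refresh} a checkpoint $\omega$ at width $K$, let $s_1,\ldots,s_m$ be the midpoints of the $m$ segments of $[c,c+L]$. For each $i$, run a beam of width $K$ from the point mass at $\omega_{s_i}$ at time $s_i$ to time $c+2L$, and normalize. Around each of these $m$ beliefs, find the smallest total variation ball that contains more than half of them. Return the belief $b$ whose ball is smallest. This last step is a standard robust selection rule; see \citet{hsu}.

\begin{lemma}\label{le:refresh}
However the passing set was chosen, $\E[\TV(b,p_{c+2L})]\le500L^2\epsilon_K$.
\end{lemma}

\begin{proof}
Write $H=H_{c+2L}$. Let $d_i(\theta)$ be the distance from $p_{c+2L}$ of the normalized beam started at $\theta$ at time $s_i$, and let $\bar d_i=\E[d_i(\theta_{s_i})|H]$. Lemmas~\ref{le:beam} and~\ref{le:stable} give
$$\E[\bar d_i]\le2L\epsilon_K+50^{-m}\le(2L+1)\epsilon_K.$$
Define the bad set $\mathcal B_i=\{\theta:d_i(\theta)>100\bar d_i\}$, which is a function of $H$. By Markov's inequality, $\Prob(\theta_{s_i}\in\mathcal B_i|H)\le0.01$. The law of $\theta_{s_i}$ given $H$ is a mixture of the midpoint laws of bridges on segment $i$. Hence, if that segment screens, \emph{every} bridge on it has its midpoint in $\mathcal B_i$ with probability at most $0.02$.

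Let $J(\omega)$ count the indices $i$ with $\omega_{s_i}\in\mathcal B_i$, and let $J'$ count the segments of $[c,c+L]$ that do not screen. Let $\Pi=w/Z_{c:c+L}$. Under $\Pi$, given the end states of all segments, the segments are independent bridges. Therefore
$$\sum_\omega\Pi(\omega)\,25^{J(\omega)}\le1.5^m\,25^{J'}.$$
Assumption~\ref{as:tau}(ii) gives $\E[25^{J'}]\le1.25^m$. It follows that
$$\E[\Pi(J\ge m/2)]\le(1.5\cdot1.25/5)^m=(3/8)^m.$$

Actions before time $c+2L$ do not depend on the checkpoint. So, given $H$ and earlier checkpoints, it has law $\Pi(\cdot|\Omega)$. When $Z_{c:c+L}\le e^{(h+\delta)L}$, this law is at most $3e^{2\delta L}\Pi=3e^{m/4}\Pi$. By Lemma~\ref{le:typical}, the checkpoint has $J\ge m/2$ with probability at most $\zeta+3(3e^{1/4}/8)^m\le2\zeta$.

Otherwise, more than half of the beliefs lie within $r=100\max_i\bar d_i$ of $p_{c+2L}$. The selected ball then has radius at most $2r$ and contains one of them, so $\TV(b,p_{c+2L})\le3r$. The expected error is at most $300m(2L+1)\epsilon_K+2\zeta\le500L^2\epsilon_K$.
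\end{proof}

Now continue from the refreshed belief with a beam of the same width. Lemmas~\ref{le:beam} and~\ref{le:refresh} show that, for the next $3T_0$ steps and whatever the free actions are,
\begin{equation}\label{eq:continue}
\E[\Delta_t]\le\kappa_0\epsilon_K,\qquad\kappa_0=500T_0^3.
\end{equation}
The refresh and the continuation together take at most $(2Lm+3T_0)K\le T_0^2K$ calls.

\subsection{The Agent}

Let $K_0$ be the largest power of two with $2(T_0^2+D)K_0\le B$. If there is none, Theorem~\ref{th:upper} is trivial, because $\Psi(b)\geq1$ for $b<1$. The agent runs two processes.

\textbf{Background.} Job $j$ is released at the end of epoch $j$ and produces that epoch's checkpoint. Jobs are served in order, at $T_0^2K_0$ calls per timestep. Let $c$ be the start of epoch $j$. The job tries $K=1,2,4,\ldots$ as follows.
\begin{enumerate}
\item Refresh checkpoint $j-1$ at width $K$, and continue the beam to time $c+L$.
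\item Let $\Omega$ consist of the paths on $[c,c+L]$ that use retained states at times $c,\ldots,c+L-1$.
\item If $\Omega$ passes, sample the checkpoint from it and stop.
\end{enumerate}
Computing $w(\Omega)$ and sampling from $\Omega$ take one forward and one backward pass over calls already made. Once $K\ge M$, the job instead takes all paths, at a cost of $ML$ calls. The first job goes directly to this stage. Let $K_j<2M$ be the final value of $K$. Job $j$ takes at most $2T_0^2K_j$ calls.

\textbf{Foreground.} Job $j$ is \emph{late} if it is unfinished at the end of epoch $j+1$. If it is not late, then at each time $t$ in epoch $j+2$ the agent refreshes checkpoint $j$ at width $K_0$, continues the beam to time $t$, and normalizes to obtain $b_t$. Otherwise it reports a fixed point mass. In both cases $b_t$ is supported on at most $DK_0$ states, and at least $DK_0$ calls remain available.

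\begin{proof}[Proof of Theorem~\ref{th:upper}]
Consider the attempt at width $K<M$. We have $\|\beta_{c+L}\|\le\|\beta_c\|\,w(\Omega)$. If $\Delta_c\le1/2$ and $\Delta_{c+L}\le1/2$, then
$$w(\Omega)\ge\frac13\,\frac{\|\alpha_{c+L}\|}{\|\alpha_c\|}=\frac13Z_{c:c+L}(p_c).$$
By \eqref{eq:continue}, Markov's inequality, and Lemma~\ref{le:typical},
$$\Prob(K_j>K)\le4\kappa_0\epsilon_K+\zeta\le5\kappa_0\epsilon_K.$$

Job $j$ needs at most $2K_j/(T_0K_0)\le K_j/(2K_0)$ epochs of service. Consider $k$ consecutive late jobs that are not immediately preceded by a late job. The first starts on release, service is uninterrupted, and the last ends more than $k$ epochs later. Jobs with $K_j\le K_0$ account for at most $k/2$ of these epochs. Hence $k\le\sum_jK_j\one(K_j>K_0)/K_0$, where the sum is over these $k$ jobs. The long-run expected fraction of late jobs is therefore at most
$$\frac1{K_0}\sum_{K_0\le K<M}2K\cdot5\kappa_0\big(\phi(K)+\zeta\big)\le20\kappa_0\big(\Psi(K_0)+\xi\big),$$
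where $K$ ranges over powers of two. Here we used that the powers of two below $G$ sum to at most $2G$.

The belief computed from checkpoint $j$ is a well-defined random variable whether or not job $j$ is late. By \eqref{eq:continue} and \eqref{eq:psi}, its expected error is at most $\kappa_0(\Psi(K_0)+\xi)$. The average error is thus at most $21\kappa_0(\Psi(K_0)+\xi)$, and $K_0\geq B/(4(T_0^2+D))$.
\end{proof}

\subsection{From Beliefs to Reward}

\begin{corollary}\label{co:sl}
In the supervised setting, under Assumption~\ref{as:tau}, for all $\xi\in(0,1/2)$ and all $B$,
$$\Reg(B)\le\kappa\big(\Psi(B/\kappa)+\xi\big),\qquad\kappa=\poly(\tau,\Lambda,D,\ln(M/\xi)).$$
\end{corollary}

\begin{proof}
Take $N=0$ and predict $P_t=\sum_\theta b_t(\theta)f_\theta(\cdot|X_t)$. Then $P_t^*/P_t\le e^\Lambda$. Since $x\ln x\le(x-1)(1+\ln x)$ for $x\ge1$, we have $\KL(P_t^*\|P_t)\le(1+\Lambda)\TV(P^*_t,P_t)\le(1+\Lambda)\TV(b_t,p_t)$.
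\end{proof}

The first job can take a time proportional to $M$, which average reward ignores. If $\theta_0$ is revealed, as with a pretrained model, the first job can instead start its beams from $\theta_0$. In the supervised setting, $\Prob(G_t>K)\le\phi(K)$ then holds from the outset, by \eqref{eq:known} below. The same proof bounds the average regret over every finite horizon $T$, with an added term $\kappa/T$.

When actions matter, planning can be hard even if the state is known, so we leave it to an oracle. Suppose that rewards $r(A_t,O_{t+1})$ lie in $[0,1]$. Let $V_k(p)$ be the optimal $k$-step reward from belief $p$. A \emph{planner} takes $k$ and a sparse belief and returns an optimal first action.

\begin{corollary}\label{co:rl}
Suppose that Assumption~\ref{as:tau} holds and that $V_k(p)\ge k\overline r_*-\sigma$ for all $k$ and $p$. For each $\varepsilon\in(0,1)$, an agent with budget $\E[G]\cdot\poly(\tau,\Lambda,D,\ln M,\sigma,1/\varepsilon)$ that consults a planner once per timestep attains average reward at least $\overline r_*-\varepsilon$.
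\end{corollary}

\begin{proof}
At each free step, plan from $b_t$ for the free steps that remain in the epoch. Action values are suprema of linear functions of the belief with coefficients in $[0,N]$, so the chosen action loses at most $2N\TV(b_t,p_t)$ in value. Summing these losses shows that the average reward is at least
$$\overline r_*-(2L+\sigma)/N-2N\kappa\big(\kappa\E[G]/B+\xi\big).$$
Take $N=\lceil3(2L+\sigma)/\varepsilon\rceil$. Since $N\kappa$ is polynomial in $\ln(1/\xi)$, an inverse polynomial $\xi$ gives $2N\kappa\xi\le\varepsilon/3$. Finally, take $B\ge6N\kappa^2\E[G]/\varepsilon$.
\end{proof}

\begin{summary}
\begin{itemize}
\item A {\bf checkpoint} drawn from any set of paths with typical likelihood can be {\bf refreshed} into an accurate belief, so errors do not accumulate.
\item A budget of $\E[G]$, times polynomial factors, suffices to track the posterior forever.
\end{itemize}
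\end{summary}

\section{Guesswork Constrains Performance}\label{se:lower}

A model class with special structure may admit shortcuts. To see what is possible without them, we study the random-oracle idealization of a class, in which evaluating one model says nothing about any other.

\begin{example}\label{ex:random}
{\bf (random features)} Fix a distribution $\nu$ on a finite set and a channel $W(y|z)\ge e^{-\Lambda}$. Each input $X_t$ determines features $X_t(\theta)$ that are iid from $\nu$ across $t$ and $\theta$. Let $f_\theta(y|X_t)=W(y|X_t(\theta))$. The agent sees all labels, but it learns $X_u(\theta)$ only through the call $(u,\theta)$. The drift is any $Q$ as in Section~\ref{se:sl}.
\end{example}

Here $h$ is the advantage in average reward of the Bayesian predictor over the constant prediction $\bar f$. A regret of $h$ therefore means that nothing useful is learned. Let $I$ be the mutual information between $z\sim\nu$ and $y\sim W(\cdot|z)$. Keeping only the true path in $Z_{0:T}(p_0)$ shows that
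\begin{equation}\label{eq:h}
h\ge I-\Ent(\theta_1|\theta_0).
\end{equation}

\begin{theorem}\label{th:lower}
In Example~\ref{ex:random}, under Assumption~\ref{as:tau}, for all $\delta,\xi\in(0,1/2)$ and $B\ge1$,
$$\Reg(B)\ge(h-\delta)\,\frac{\Psi(\kappa B)}{\kappa+\Psi(\kappa B)}-\xi,\qquad\kappa=\poly(\tau,\Lambda,\ln(M/\xi),1/\delta).$$
\end{theorem}

Together with Corollary~\ref{co:sl}, this makes \eqref{eq:law} precise whenever $h$ is at least inverse polynomial. By \eqref{eq:psi}, a budget well below $\E[G]$ forfeits nearly all of the available reward.

\subsection{Losing Track}

Let $\phi_t(K)$ be the probability that the best $K$ guesses of $\theta_t$ all fail when the guesser knows $\theta_0$ as well as $H_t$. In the supervised setting, stationarity implies that $\phi_t$ is nondecreasing in $t$. Under Assumption~\ref{as:tau}, Lemma~\ref{le:stable} also gives
\begin{equation}\label{eq:known}
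\phi_t(K)\le\phi(K)\le\phi_t(K)+50^{-\lfloor t/(2\tau)\rfloor}.
\end{equation}

A call $(u,\theta)$ is a \emph{hit} if $\theta=\theta_u$. Time $t$ is \emph{informed} if the agent calls $(t,\theta_t)$ before issuing $P_t$. Let $\mathcal F_s$ contain the agent's seed, the history $H_s$, and $\theta_0,\ldots,\theta_s$. The next two lemmas do not use Assumption~\ref{as:tau}(ii).

\begin{lemma}\label{le:decoy}
Let $s\ge L\ge\tau_0$. Given $\mathcal F_{s-L}$, with probability at least $\frac12\phi_{L-\tau_0}(K)$, none of the first $K$ calls made from time $s$ onward is a hit on a step $u\ge s$.
\end{lemma}

\begin{proof}
By Birkhoff's theorem, $Q$ is a mixture of permutation matrices. So for $u\ge s$ we can write $\theta_{u+1}=\sigma_u(\theta_u)$, with independent random permutations $\sigma_u$. Generate the data of these steps as follows. Draw iid labels from $\bar f$ and iid \emph{decoy} features from $\nu$. Then replace the decoy at each $(u,\theta_u)$ with a draw from the conditional law of the feature given the label. This produces the correct joint distribution.

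Run the agent with all calls on steps $u\ge s$ answered by decoys. This run agrees with the real one until the first hit on such a step. Condition on $\mathcal F_{s-L+\tau_0}$, $H_s$, the permutations, the labels, and the decoys. The first $K$ calls of the decoy run are then fixed, and each call on a step $u\geq s$ is a hit for exactly one value of $\theta_s$. Meanwhile, $\theta_s$ has its posterior law given $\theta_{s-L+\tau_0}$ and the next $L-\tau_0$ steps of data. So the calls all miss with probability at least the mass outside the top $K$ states of this posterior. Finally, given $\mathcal F_{s-L}$, the law of $\theta_{s-L+\tau_0}$ is at least half the uniform law.
\end{proof}

\subsection{The Cost of Being Lost}

\begin{lemma}\label{le:blind}
For $\delta,\xi\in(0,1/2)$, there is an integer $L_0$ with $2\tau_0\le L_0\le\poly(\tau_0,\Lambda,\ln(M/\xi),1/\delta)$ such that the following holds for every multiple $L$ of $L_0$ and every integer $k\geq1$. Suppose that for all $s\ge L$, given $\mathcal F_{s-L}$, with probability at least $\psi\geq0$ no time in $[s,s+kL)$ is informed. Then
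$$\overline r_*-\overline r_\pi\ge(h-\delta)\frac{k\psi}{2+k\psi}-\xi.$$
\end{lemma}

\begin{proof}
We may assume $\delta<h$. Divide time into blocks of length $L$, and call a block \emph{blind} if it has no informed time. Let $u_J$ be the expected fraction of blind blocks among the first $J$.

Whenever block $j$ is not blind and blocks $j+2,\ldots,j+k+1$ are all blind, put a mark on each of those $k$ blocks. A block can be marked only by the last non-blind block before it, or by the block just before that one. Counting marks in expectation gives $k\psi(1-u_J)\le2u_J+O(k/J)$. Hence $\liminf_Ju_J\ge k\psi/(2+k\psi)$.

Now fix a block, and write its realized regret as
$$\Gamma=\underbrace{\sum_t\ln\frac{P_t^*(Y_{t+1})}{\bar f(Y_{t+1})}}_{\text{Bayesian gain}}-\underbrace{\sum_t\ln\frac{P_t(Y_{t+1})}{\bar f(Y_{t+1})}}_{\text{agent's gain}}.$$
Apply Lemma~\ref{le:typical} with $\delta/3$ and mixing time $\tau_0$. The Bayesian gain is at least $(h-\delta/3)L$, except with probability $3e^{-L/\lambda^2}$.

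Given $\mathcal F_t$ and the features $X_t(\theta)$ for $\theta\ne\theta_t$, the label has law $\bar f$. This information determines whether $t$ is informed, and it determines $P_t$ when $t$ is not. So $\one(t\text{ is not informed})\,P_t(Y_{t+1})/\bar f(Y_{t+1})$ has conditional mean at most one. Multiply these over the block and apply Markov's inequality. The probability that the block is blind and the agent's gain exceeds $\delta L/3$ is at most $e^{-\delta L/3}$.

Choose $L_0\geq\max(2\tau_0,3/\delta)$ to be a multiple of $\lambda$ for which these two exceptional probabilities sum to at most $\xi/\Lambda$. Then $\Gamma-1\ge(h-\delta)L$ with probability at least $\Prob(\text{blind})-\xi/\Lambda$. Since $\E[e^{-\Gamma}]\le1$ and $x+e^{-x}-1\ge(x-1)_+$,
$$\E[\Gamma]\ge\E[\Gamma+e^{-\Gamma}-1]\ge(h-\delta)L\big(\Prob(\text{blind})-\xi/\Lambda\big).$$
Average over blocks and use $h\le\Lambda$.
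\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose a polynomial multiple $L$ of $L_0$ so that the error term in \eqref{eq:known} at $t=L-\tau_0$ is at most $\xi/(\Lambda M)$. Let $b=BL$. Splitting the range of $G$ dyadically gives $\Psi(b)\le2\sum_{i\ge0}2^i\phi(2^ib)$, and only terms with $2^i<M$ can be nonzero. So some $k=2^i\le M$ satisfies $k\phi(kb)\ge\Psi(b)/(2\log_2(2M))$.

The agent makes at most $kb$ calls in $kL$ steps. By Lemma~\ref{le:decoy}, we may apply Lemma~\ref{le:blind} with $\psi=\frac12\phi_{L-\tau_0}(kb)$, for which
$$\frac{k\psi}{2}\ge\frac{\Psi(BL)}{8\log_2(2M)}-\frac{\xi}{\Lambda}.$$
The map $x\mapsto x/(1+x)$ is increasing and $1$-Lipschitz on $[0,\infty)$. The theorem follows with $\kappa=\max(L,8\log_2(2M))$, after replacing $\xi$ by $\xi/2$.
\end{proof}

\begin{summary}
\begin{itemize}
\item With random features, new data is useless until the agent evaluates a true state.
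\item A burst of guesswork $K$ blinds the agent for about $K/B$ steps. Counting these outages matches the upper bound.
\end{itemize}
\end{summary}

\section{Case Studies}\label{se:cases}

We now apply the two theorems in the supervised setting. Two tools let us check their hypotheses by comparing the true path with its rivals.

The first tool bounds guesswork. Let $C_k$ count the paths on $[t-k,t]$ that start at $\theta_{t-k}$, differ from the true path at all later times, and weigh at least as much as the true path does on that interval. Suppose a guesser who knows $\theta_0$ lists states by the weight of the heaviest path that reaches them. Then
\begin{equation}\label{eq:rivals}
\text{position of }\theta_t\le1+\sum_{k=1}^tC_k.
\end{equation}
To see this, take a state listed before $\theta_t$ and cut its heaviest path at its last meeting with the true path. The remainder must weigh at least as much as the true remainder, since otherwise $\theta_t$ would have a heavier path.

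The second tool verifies Assumption~\ref{as:tau}, and is proved in Appendix~\ref{ap:screen}. Let $\Sigma_t$ be the sum of $w(\omega)/w(\theta_{0:t})$ over paths $\omega$ on $[0,t]$ that never meet the true path.

\begin{lemma}\label{le:screen}
If $a>0$ and $\E[\min(1,\Sigma_t)]\le Me^{-at}$ for all $t$, then Assumption~\ref{as:tau} holds with $\tau=\max(\tau_0,\lceil(4\Lambda\tau_0+7\ln M+13)/a\rceil)$.
\end{lemma}

\subsection{Continual Learning of Hard Classes}

Call a class \emph{$\gamma$-separated} if $\E\sum_y\sqrt{f_\theta(y|X)f_{\theta'}(y|X)}\le e^{-\gamma}$ whenever $\theta\ne\theta'$. Define the \emph{drift rate}
$$R=\max_\theta\ 2\ln\sum_{\theta'}\sqrt{Q(\theta'|\theta)}\ \le\ \ln D.$$

\begin{theorem}\label{th:separated}
If the class is $\gamma$-separated and $R<\gamma$, then $\E[G]\le1+D/(1-e^{R-\gamma})$, and a budget of $\poly(\tau_0,\Lambda,D,\ln M,1/(\gamma-R),1/\varepsilon)$ attains regret at most $\varepsilon$.
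\end{theorem}

\begin{proof}
Write $Q(\omega)$ for the product of transition probabilities along $\omega$. Given that the true path is $\omega$, the mean of $\sqrt{w(\omega')/w(\omega)}$ is at most $\sqrt{Q(\omega')/Q(\omega)}\,e^{-\gamma j}$, where the two paths differ at $j$ of the steps that generate labels. Summing over $\omega'$ and averaging over $\omega$ gives
\begin{equation}\label{eq:first}
\E[C_k]\le e^{kR-(k-1)\gamma},\qquad\E\big[\sqrt{\Sigma_t}\big]\le Me^{-(\gamma-R)t}.
\end{equation}
The first inequality, with \eqref{eq:rivals} and \eqref{eq:known}, bounds $\E[G]$. The second allows us to apply Lemma~\ref{le:screen}. Corollary~\ref{co:sl} and \eqref{eq:psi} complete the proof.
\end{proof}

\begin{example}\label{ex:switch}
{\bf (drifting switches)} Let $\Theta=\{0,1\}^n$. At each step, with probability $\eta\le1/2$, one uniformly chosen bit flips. Then $D=n+1$ and $R\le2\sqrt{n\eta}$. By coupon collecting, we may take $\tau_0=\lceil n\ln(2n)/(2\eta)\rceil$.
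\end{example}

\textbf{Slow drift is tractable for every separated class.} If $\eta\le\gamma^2/(16n)$, Theorem~\ref{th:separated} gives regret $\varepsilon$ with budget $\poly(n,\Lambda,1/\eta,1/\varepsilon)$. This covers, for instance, parities of uniform inputs with constant label noise, for which no polynomial-time batch learner is known.

\textbf{Slightly faster drift can be intractable.} Take random features with fixed $\nu$ and $W$, and suppose that $\eta n/\ln n\to\infty$. Let $t=\lfloor\eta ne^{-\Lambda-1}/2\rfloor$. Given $\theta_0$ and $H_t$, each of the $\binom nt$ states at distance $t$ from $\theta_0$ has probability at least $e^{-\Lambda t}\,t!\,(\eta/n)^t$. Since $\binom nt t!\ge(n/2)^t$, the choice $K=\frac12(n/t)^t\le\frac12\binom nt$ gives
$$K\phi_t(K)\ge\frac14\Big(\frac{\eta ne^{-\Lambda}}{2t}\Big)^t\ge\frac{e^t}{4},$$
which is superpolynomial in $n$. Apply Lemmas~\ref{le:decoy} and~\ref{le:blind} with $k=\lfloor K/(BL)\rfloor$ and $\delta=\xi=1/n$. Every polynomial budget has regret $h-o(1)$. Yet if $\eta\ln n\to0$, then $h\geq I-o(1)$ by \eqref{eq:h}, so an unconstrained agent does nearly as well as one that is told $\theta_t$.

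\subsection{A Sharp Threshold and a Scaling Law}\label{se:cutoff}

\begin{example}\label{ex:shift}
{\bf (sliding context)} Let $\Theta=\{1,\ldots,D\}^n$, with $D\geq2$. At each step, the oldest symbol is dropped and a uniform new symbol is appended, so $R=\ln D$ and $\tau_0=n$. Labels come from random features. We fix $\nu$, $W$, and $D$ with $R<I$, and let $n\to\infty$.
\end{example}

By \eqref{eq:h}, $h\ge I-R>0$ for every $n$. Gallager's function
$$E_0(r)=-\ln\sum_y\Big(\sum_z\nu(z)W(y|z)^{1/(1+r)}\Big)^{1+r}$$
is concave, with $E_0(0)=0$ and $E_0'(0)=I$ \citep[Section 5.6]{gallager}. It is bounded because $W>0$. So there is a unique $\rho>0$ with $E_0(\rho)=\rho R$. Let $R_0=E_0(1)$ be the cutoff rate. Then $\rho>1$ if $R<R_0$, and $\rho<1$ if $R>R_0$. The class is $R_0$-separated. Constants below may depend on $\nu$, $W$, and $D$.

\begin{lemma}\label{le:pareto}
In Example~\ref{ex:shift}:
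\begin{enumerate}
\item[(a)] Assumption~\ref{as:tau} holds with $\tau=O(n)$.
\item[(b)] $\E[C_k^\rho]\le n^{O(1)}$ for all $k\le n$.
\item[(c)] There is $c_1>0$ such that, for each $\varepsilon>0$ and some constant $K_\varepsilon$, $\phi_n(K)\ge K^{-\rho-\varepsilon}$ whenever $K_\varepsilon\le K\le e^{c_1n}$.
\end{enumerate}
\end{lemma}

These are adaptations of classical random coding estimates, and Appendix~\ref{ap:pareto} proves them.

\begin{theorem}\label{th:cutoff}
In Example~\ref{ex:shift}, there is $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $R<R_0$, then $\Reg(B)\le n^{O(1)}(B^{-\rho}+e^{-cn})$ for all $B\geq1$. If also $\ln B/\ln n\to\infty$ and $\ln B=o(n)$, then
$$\Reg(B)=B^{-\rho+o(1)}.$$
\item[(b)] If $R>R_0$, then $\Reg(B)=h-o(1)$ for all $B\le e^{cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\xi=e^{-n}$ and $\delta=1/n$. By Lemma~\ref{le:pareto}(a), $\kappa=n^{O(1)}$ in both Corollary~\ref{co:sl} and Theorem~\ref{th:lower}.

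For (a), split the right side of \eqref{eq:rivals} into $G'=1+\sum_{k\le n}C_k$ and $G''=\sum_{k>n}C_k$. Lemma~\ref{le:pareto}(b) gives $\E[G'^\rho]\le n^{O(1)}$, and \eqref{eq:first} gives $\E[G'']=O(e^{-(R_0-R)n})$. Since $\rho>1$,
$$\E[(G'+G'')\one(G'+G''>b)]\le2\E[G'\one(G'>b/2)]+2\E[G'']\le n^{O(1)}b^{1-\rho}+O(e^{-cn}).$$
This is uniform in $t$, so by \eqref{eq:known} it also bounds $b\Psi(b)$. Corollary~\ref{co:sl} gives the upper bound. For the lower bound, use Theorem~\ref{th:lower} with $\Psi(\kappa B)\ge\phi_n(\kappa B)\ge(\kappa B)^{-\rho-\varepsilon}$.

For (b), fix $\varepsilon<1-\rho$ and take $K=e^{c_1n}$ in \eqref{eq:psi}. If $c$ is small, then $\Psi(\kappa B)/\kappa\ge K^{1-\rho-\varepsilon}/(\kappa^2B)\to\infty$. Theorem~\ref{th:lower} gives regret at least $h-o(1)$, and predicting $\bar f$ attains regret $h$.
\end{proof}

\subsection{Replay Versus Retraining}

Our agent keeps both old data and the results of old computation. We now show that it needs both.

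An agent has \emph{buffer size} $S$ if it keeps at most $S$ past inputs between timesteps and can make calls only on those and on the current input. It may choose which inputs to keep, and its other memory is unlimited. A standard particle filter has $S=0$. An agent \emph{retrains with period} $T_1$ if, every $T_1$ steps, it erases everything except the raw inputs and labels. This includes the model replacement agent of \citet{kumar}.

\begin{theorem}\label{th:replay}
In Example~\ref{ex:shift}, the following hold for every $R<I$.
\begin{enumerate}
\item[(a)] For some $c>0$, every agent with $B,S\le e^{cn}$ has regret at least $h-o(1)$.
\item[(b)] Every agent that retrains with period $T_1$ has regret at least $h-\Lambda BT_1/M$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $L$ from Lemma~\ref{le:blind} with $\delta=\xi=1/n$. Fix $s$, condition on $\mathcal F_{s-L}$, and let $s'=s+(S+1)n$. Use the decoy features from Lemma~\ref{le:decoy}, and generate the path by appending symbols. Until time $s'$, answer calls on steps $u\ge s$ with decoys. At time $s'$, one of the $S+1$ consecutive intervals of length $n$ in $[s,s')$ has no input in the buffer. Let $[v,v+n)$ be the first such interval. From then on, answer truthfully on steps before $v$, and with decoys on steps from $v+n$ onward.

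Given $v$, this run is independent of the symbols appended after time $v$. Those symbols determine $\theta_u$ for all $u\ge v+n$, so each call on such a step is a hit with probability $1/M$. The run agrees with the real one until a call answered by a decoy is a hit. Lemma~\ref{le:decoy} covers the calls before time $s'$, and a union bound covers the later ones. So Lemma~\ref{le:blind} applies with
$$\psi=\tfrac12\phi_n\big(Bn(S+1)\big)-BkL/M.$$
Take $k=\lceil\sqrt M\rceil$. For small $c$ and large $n$, Lemma~\ref{le:pareto}(c) gives $\phi_n(Bn(S+1))\ge\phi_n(e^{3cn})\ge e^{-3(\rho+1)cn}$. Hence $k\psi\to\infty$ if $c$ is small enough.

For (b), answer every call in one period with decoys, including calls on old data. The labels and decoys are independent of the path, and each $\theta_u$ is uniform. So the period contains a hit with probability at most $BT_1/M$. The gain over $\bar f$ is at most $\Lambda$ at informed times. As in Lemma~\ref{le:blind}, the label has conditional law $\bar f$ at other times, so the expected gain there is at most zero.
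\end{proof}

\citet{kumar} argue that in practical designs a limit on computation also limits how much an agent can usefully store. Theorems~\ref{th:cutoff}(a) and~\ref{th:replay}(a) show that this fails for optimal designs. A polynomial budget can be nearly optimal, but only together with an exponentially large buffer. The buffer holds the data that arrives while the agent works through a rare, long search.

\begin{summary}
\begin{itemize}
\item Every separated class can be learned continually with polynomial computation when its {\bf drift rate} is below its separation.
\item For a sliding context, the required budget jumps from polynomial to exponential at the {\bf cutoff rate}. Below it, regret scales as $B^{-\rho}$.
\item Neither a polynomial buffer nor periodic retraining can attain this performance.
\end{itemize}
\end{summary}

\section{Conclusion}

\textbf{Summary.} We characterized, up to polynomial factors, the average reward that black-box computation buys a continual learning agent. Information capacity measures what an agent must remember. The computation it needs is governed by what the data leaves uncertain, and especially by the rare times when that uncertainty is large.

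\textbf{Future Research.} Our lower bound concerns unstructured classes. Structure such as linearity can make learning cheap when guesswork is large, and a refined measure should discount uncertainty that can be integrated out or that never affects reward. In controlled environments, we used the worst-case guesswork over policies and an oracle for planning. An agent could instead choose actions to keep its guesswork small, which would be a purely computational reason to explore.

\appendix
\section*{Appendix}

\section{Typical Weight}\label{ap:typical}

\begin{proof}[Proof of Lemma~\ref{le:typical}]
Let $n_0=\ln(M+1)$, and for each interval let $F=1+Z$. We use three facts. First, $F$ is submultiplicative under concatenation of intervals. Second, $F/(M+1)$ is a probability density for the data, relative to uniform actions and iid observations from $q$. Third, $0\le\ln F\le n_0+\Lambda j$ on an interval of length $j$.

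Let $k=\lceil\log_2(8\Lambda/\delta)\rceil$ and $\lambda=\lceil8(4n_0+\Lambda k\tau)/\delta+32\Lambda^2/\delta^2\rceil$. Define $g(\theta)=\E[\ln F_{0:\lambda}|\theta_0=\theta]$. We claim that
$$-n_0\le g(\theta)-\E[\ln F_{k\tau:\lambda}|\theta_0=\theta]\le n_0+\Lambda k\tau.$$
The upper bound follows from submultiplicativity. For the lower bound, $F_{0:\lambda}$ is at least the true density of the data. By Gibbs' inequality, the expected logarithm of the true density is at least that of the density $F_{k\tau:\lambda}/(M+1)$.

By mixing, the laws of $\theta_{k\tau}$ from any two initial states are within $2^{-k}$ in total variation. Hence
$$\max g-\min g+n_0\le3n_0+\Lambda k\tau+2^{-k}(n_0+\Lambda\lambda)\le\delta\lambda/4.$$

Cut a random stretch of length $L$ into pieces of length $\lambda$, with values $F_1,F_2,\ldots$, and let $\Phi=\prod_i(F_i/(M+1))$. Then $\Phi$ is a density, and $Z(p)\le Z\le\prod_iF_i$. By Gibbs' inequality again, $\frac\lambda L\E[\ln Z(p)]\in[\min g-n_0,\max g]$. The increments of $\E[\ln Z_{0:T}(p_0)]$ in $T$ lie in $[0,\Lambda]$, and $\delta$ is arbitrary. So the limit $h$ exists, and $|g(\theta)-h\lambda|\le\delta\lambda/4$ for all $\theta$.

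Each $\ln F_i$ lies in $[0,2\Lambda\lambda]$. By the Azuma--Hoeffding inequality, $|\sum_i\ln F_i-hL|\le\delta L/2$ except with probability $2\exp(-\delta^2L/(32\Lambda^2\lambda))\le2e^{-L/\lambda^2}$. Since $\E[\Phi/Z(p)]\le1$, we also have $Z(p)\ge e^{-\delta L/4}\Phi$ except with probability $e^{-\delta L/4}\le e^{-L/\lambda^2}$. These two events, with $n_0\le\delta\lambda/4$, give the result.
\end{proof}

\section{Screening}\label{ap:screen}

\begin{proof}[Proof of Lemma~\ref{le:screen}]
Part (i) holds with $\mu$ uniform. For part (ii), let $\Pi=w/Z_{0:2\tau}$, which is the posterior law of the path when $\theta_0$ is uniform. Call two paths \emph{linked} if they meet in $[0,\tau]$ and also in $[\tau,2\tau]$. Let $d$ be the probability, given the data, that two independent samples from $\Pi$ are not linked. To compute $\E[d]$, we may take one of them to be the true path.

The $\Pi$-probability of avoiding the true path on $[0,\tau]$ is at most $\Sigma_\tau Z_{\tau:2\tau}/Z_{\tau:2\tau}(\delta_{\theta_\tau})$, where $\delta_\theta$ is a point mass. Given the path and data of the first half, the last ratio has mean at most $M$. The $\Pi$-probability of avoiding the true path on $[\tau,2\tau]$ is at most $\Sigma'_\tau/p_\tau(\theta_\tau)$, where $\Sigma'_\tau$ is the analogue of $\Sigma_\tau$ for the second half. Given the path and data of the second half, $1/p_\tau(\theta_\tau)$ has mean at most $M$. By Jensen's inequality,
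$$\E[d]\le2\E[\min(1,M\Sigma_\tau)]\le2M^2e^{-a\tau}.$$
From any fixed initial state, the expectation is at most $M$ times larger.

Next, each pair of end states has $\Pi$-probability at least $e^{-2\Lambda\tau_0}/(4M^2)$. To see this, rescale the weights to use $f$ in place of $\ell$, and let $Z'$ be the total weight on $[\tau_0,2\tau-\tau_0]$. Paths with the given end states have total weight at least $e^{-2\Lambda\tau_0}Z'/(2M)^2$. All paths together have weight at most $Z'$, because $f\le1$ and $Q$ is doubly stochastic.

So independent samples from any two bridges fail to be linked with probability at most $d'=16M^4e^{4\Lambda\tau_0}d$. For a linked pair, exchange the portions between the first and last meetings. This is an involution that preserves the end states and the product of the weights, and it exchanges the midpoints. The two midpoint laws are therefore within $d'$. From any initial state,
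$$\E[d']\le32M^7e^{4\Lambda\tau_0-a\tau}\le32e^{-13}<10^{-4},$$
and Markov's inequality gives part (ii).
\end{proof}

\section{Guesswork for a Sliding Context}\label{ap:pareto}

For $r>0$, let $s=1/(1+r)$ and $c_y=\sum_z\nu(z)W(y|z)^s$. Then $1-sr=s$ and $\sum_yc_y^{1+r}=e^{-E_0(r)}$. On a given interval, all feasible paths have the same transition weight.

\begin{proof}[Proof of Lemma~\ref{le:pareto}(a)]
Fix $r\in(0,\min(1,\rho))$. We have $\min(1,\Sigma_t)\le(\sum_\omega(w(\omega)/w(\theta_{0:t}))^s)^r$, where the sum runs over at most $MD^t$ paths that avoid the true path. Condition on the true path, its features, and the labels, and apply Jensen's inequality to the remaining features. This gives
$$\E[\min(1,\Sigma_t)]\le(MD^t)^r\Big(\sum_yc_y^r\sum_z\nu(z)W(y|z)^{1-sr}\Big)^t\le Me^{-(E_0(r)-rR)t}.$$
Since $E_0(r)>rR$, Lemma~\ref{le:screen} applies.
\end{proof}

For the remaining parts, take $r=\rho$. Define the label distribution $q'(y)=D^\rho c_y^{1+\rho}$ and the bounded function $g(z,y)=W(y|z)^s/c_y$. For each $y$, $g(\cdot,y)$ has mean one under $\nu$.

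\begin{proof}[Proof of Lemma~\ref{le:pareto}(b)]
Paths from a common state cannot merge within $n$ steps. So the paths that $C_k$ ranges over form a tree, which carries independent features on $k-1$ levels. Add an independent subtree in place of the true branch, making the tree $D$-ary. The nodes on a level share a label. For a node $v$, let $m_v$ be the product of $g/D$ over the nodes from level one to $v$. Let $U_j$ be the sum of $m_v$ over level $j$, with $U_0=1$.

Bound each indicator in $C_k$ by the weight ratio to the power $s$, and average over the true features. This gives $\E[C_k^\rho]\le D^\rho\,\E'[U_{k-1}^\rho]$, where under $\E'$ the labels are iid from $q'$ and the features are independently iid from $\nu$.

Let $\chi(x)=D^{1-x}\E'[g^x]$. This function is convex, with $\chi(1)=1$ and $\chi(1+\rho)=\sum_y\bar f(y)=1$. So $\chi\le1$ on $[1,1+\rho]$. We show by induction on $\lceil x\rceil$ that $\E'[U_j^x]$ is polynomially bounded in $j$ for each $x\in(0,\rho]$. For $x\le1$, it is at most one by Jensen's inequality.

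For $x>1$, write $U_j^x=\sum_vm_vU_j^{x-1}$, with $v$ on level $j$. For each $v$,
$$U_j=m_v+\sum_um_uU^{(u)},$$
where $u$ ranges over the siblings of the nodes on the path to $v$, and $U^{(u)}$ is the corresponding sum in the subtree of $u$. There are at most $jD$ terms, so $U_j^{x-1}$ is at most $(jD)^{x-1}$ times the sum of their $(x-1)$th powers.

After multiplying by $m_v$ and summing over $v$, the term $m_v$ contributes $\chi(x)^j\le1$ in expectation. For a sibling $u$ on level $i$, bound $m_u$ by a constant times the value of $m$ at its parent. Given the labels, the factors $g$ in $m_v$ from level $i$ onward have mean one and are independent of $U^{(u)}$. Distinct levels are independent. So this term contributes $O(\chi(x)^{i-1}\E'[U_{j-i}^{x-1}])$. Hence $\E'[U_j^x]=O(j^x\max_{i<j}\E'[U_i^{x-1}])$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:pareto}(c)]
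Consider three laws for the true feature and the label at each step:
$$P(z,y)=\nu(z)W(y|z),\qquad P'(z,y)=\nu(z)q'(y)g(z,y),\qquad P^0(z,y)=\nu(z)q'(y).$$
In each case, the path and the other features keep their original laws. Let $J=\KL(P'\|P^0)$. Substituting the definitions gives $\ln(P'/P)+\rho\ln(P'/P^0)=\rho R$ pointwise, so
$$\KL(P'\|P)=\rho(R-J).$$
Thus $J\le R$. Equality would force $P'=P$, and hence $J=I>R$. So $J<R$.

Fix $\varepsilon'\in(0,(R-J)/4)$ and let $t=\lceil\ln K/(R-J-2\varepsilon')\rceil$. With $c_1=(R-J)/2$, we have $t\le n$ whenever $K\le e^{c_1n}$. Given $\theta_0$, the state $\theta_t$ is then uniform on $D^t$ values. Let $\mathcal E$ be the event that it is among the best $K$ guesses for the real model.

Under $P^0$, the data is independent of the path, so $P^0(\mathcal E)\le KD^{-t}$. By the law of large numbers for the log likelihood ratio,
$$P'(\mathcal E)\le KD^{-t}e^{t(J+\varepsilon')}+o(1)=o(1)$$
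as $K\to\infty$, uniformly in $n$. A second change of measure gives
$$\phi_n(K)\ge\phi_t(K)=P(\mathcal E^c)\ge(1-o(1))\,e^{-t(\rho(R-J)+\varepsilon')}.$$
For small $\varepsilon'$ and large $K$, the right side is at least $K^{-\rho-\varepsilon}$.
\end{proof}

\end{document}
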